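\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\rt}{\mathsf t}
\DeclareMathOperator*{\opt}{opt}

\title{A Square-Root Law for Nearly Critical Hawkes Processes\\ under Current-Action Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the largest and smallest long-run event rates $\Lambda^\pm$ of a Hawkes process whose whole memory is read through the current action, as in the model of Bielecki, Mastrolia and Yan. Let $\mu$ be the baseline and $\alpha$ the largest branching ratio of a constant action. We first show that feedback does not move the stability threshold $\alpha=1$. We then show, under a first-moment condition, that it changes the critical behavior as soon as two different kernels have branching ratio $\alpha$. The classical identity $(1-\alpha)\Lambda=\mu$ is replaced asymptotically by $(1-\alpha)\Lambda^+=\mu+w\sqrt{\Lambda^+}$, where $w>0$ is the ergodic constant of a Gaussian Volterra equation. Thus the maximal rate diverges like $w^2(1-\alpha)^{-2}$. The Cox--Ingersoll--Ross scaling limit gives way to an ordinary differential equation, and the critical process grows like a deterministic multiple of $T^3$. When all kernels have the same mass, the law holds for $\Lambda^-$ with $-w$ in place of $w$. In particular, switching between two different critical kernels can stabilize the process for every baseline. We compute the constants for two exponential kernels.
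\end{abstract}

\section{Introduction}

In a cascade of cyber incidents or market orders, an intervention may change \emph{when} past events have their consequences without changing how many consequences they have on average. If such an action is held fixed, it has no effect on the long-run event rate, which depends on the excitation kernel only through its mass. We ask how much an attacker can gain, or a defender save, by switching between actions that are equivalent in this sense. Near criticality, the answer is that switching changes the order of magnitude of the rate.

\subsection{Hawkes processes: stability, criticality, and control}

A linear Hawkes process \cite{Hawkes} with baseline $\mu>0$ and branching ratio $\alpha<1$ has long-run rate $\mu/(1-\alpha)$. For regular kernels with a finite first moment and $1-\alpha$ of order $1/T$, Jaisson and Rosenbaum \cite{JR} proved that the rescaled intensity $T^{-1}\lambda_{Ts}$ converges to a Cox--Ingersoll--Ross process. At $\alpha=1$, the rescaled count $T^{-2}N_T$ has a random limit \cite{Zhu,HX}. A stationary critical linear process must have zero baseline or infinite mean; see \cite{BM01,Sornette}.

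Bielecki, Mastrolia and Yan \cite{BMY} consider controlled intensities which, for one event type and a constant baseline, take the form
\begin{equation}\label{eq:model}
\lambda^a_t=\mu+\alpha\int_{(0,t)}\Phi(t-s,a_t)\,dN^a_s .
\end{equation}
They develop Markov approximations and a learning algorithm on a finite horizon. The feature of \eqref{eq:model} that matters here is that the kernel depends on the \emph{current} action $a_t$. Normalize the largest mass of $\Phi(\cdot,a)$ to one. If the effect of an event is fixed when it occurs, as in Khabou and Talbi \cite{KT}, so that $a_s$ replaces $a_t$, then $\E N_T\le\mu T+\alpha\E N_T$ and no control exceeds the rate $\mu/(1-\alpha)$. The same bound holds in \eqref{eq:model} for deterministic controls. Everything below comes from combining the current-action readout with feedback.

The available stability criteria for nonlinear intensities rest on a Lipschitz contraction \cite{BM96,Massoulie} or on domination by a subcritical linear process \cite{RV}. For \eqref{eq:model}, both methods require
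\begin{equation}\label{eq:envelope}
\alpha\int_0^\infty\sup_{a}\Phi(\tau,a)\,d\tau<1,
\end{equation}
and a finite-horizon version of this condition is used in \cite[Section 3.2]{BMY}. With $K$ unit-mass kernels of disjoint supports, \eqref{eq:envelope} reads $\alpha<1/K$, so it does not reach the critical regime.

Three other works are close to our setting. Herrera-Mar\'in \cite{HM} studies Volterra equations whose memory is read through the current regime, with exogenous switching. Novotny \cite{Novotny} finds the stability boundary of a quadratic Hawkes process with a kinked feedback; there, fluctuations contribute at the order of the intensity itself and move the threshold. Zhu \cite[Chapter 5]{Zhu} obtains stationarity at criticality when an unbounded sublinear correction is subtracted from the rate function. In our model no correction is prescribed, and one is generated by the fluctuations.

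\subsection{The square-root law: the big picture}

Heuristically, when the intensity is near a large level $\Lambda$, two kernels of the same mass produce readouts that differ by order $\sqrt\Lambda$. Always selecting the larger one acts as an extra baseline of that order. The same effect is familiar from two-sex branching processes, where one takes the minimum of two counts \cite{Daley}, and sublinear drifts are known to produce deterministic growth in Markov population models \cite{KKR}. Here the fluctuations are fed back through an infinite memory, so the size of the effect has to be found from an ergodic problem.

We prove that the maximal rate $\Lambda^+$ is finite exactly when $\alpha<1$ (Theorem~\ref{thm:threshold}). We then construct constants $v,w\ge0$, independent of $\mu$, which are positive exactly when two different kernels have maximal mass, and such that
\[
\lim_{\alpha\uparrow1}(1-\alpha)^2\Lambda^+=w^2,
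\qquad\qquad
\frac{N^+_T}{T^3}\longrightarrow\frac{v^2}{12}\ \text{ in $L^1$ when }\alpha=1 .
\]
Here $N^+$ is the count under the maximizing control. If all kernels have unit mass and they are not all equal, the minimal rate $\Lambda^-$ is finite at $\alpha=1$, and $\Lambda^-\sim\mu^2/w^2$ as $\mu\to\infty$. These are special cases of Theorems~\ref{thm:scaling} and~\ref{thm:law}, our main results.

The proof has three ingredients. The first is a resolvent bound that is uniform over all ways of switching kernels. The second is an averaging principle. Its effective drift comes from a Gaussian equation and plays the role of an effective Hamiltonian, as in the homogenization of controlled walks \cite{YZ}. The limiting differential equation is not Lipschitz at zero and may have many solutions. The third ingredient is an anticoncentration estimate, which selects the right solution and also yields stabilization.

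Section~\ref{sec:model} sets up the model, and Sections~\ref{sec:resolvent}--\ref{sec:tie} develop the three ingredients. Section~\ref{sec:main} proves the main results. Section~\ref{sec:example} treats two exponential kernels.

\section{Mathematical framework and extremal Hawkes processes}\label{sec:model}

Let $\Pi$ be a Poisson random measure on $(0,\infty)\times\R_+$ with compensator $dt\,d\theta$ in a filtration $(\mathcal F_t)$. The action set $A$ is a compact metric space, possibly finite, and $\mathcal A$ is the set of predictable $A$-valued processes. For $\mu,\alpha>0$, the controlled system consists of \eqref{eq:model} and
\[
N^a_t=\int_{(0,t]}\int_0^\infty\one_{\{\theta\le\lambda^a_s\}}\,\Pi(ds,d\theta).
\]
All processes vanish on $(-\infty,0]$. We write $\phi_a=\Phi(\cdot,a)$, $\eps=1-\alpha$, and
\[
(f*y)_t=\int_0^tf(t-s)y_s\,ds,\qquad (f*dN)_t=\int_{(0,t)}f(t-s)\,dN_s .
\]

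\begin{assumption}[Standing assumption]\label{ass:standing}
The kernel $\Phi\ge0$ is Borel and continuous in $a$, and $\bar\phi:=\sup_a\phi_a\in L^1(\R_+)$. The masses $r_a:=\int_0^\infty\phi_a$ satisfy $\max_ar_a=1$.
\end{assumption}

Set $A_*=\{a:r_a=1\}$. We say that there is a \emph{tie} if $A_*$ contains two actions with different kernels. The next assumption is in force from Section~\ref{sec:bounds} on.

\begin{assumption}[Series representation and first moment]\label{ass:series}
We have $\Phi(\tau,a)=\sum_{k\ge1}Q_k(a)\varphi_k(\tau)$, where the $Q_k$ are continuous, $\sum_k\|Q_k\|_\infty<\infty$, and the $\varphi_k$ are right-continuous. Moreover $|\varphi_k|\le\psi$ for a bounded nonincreasing function $\psi$ with $\bar m:=\int_0^\infty\tau\psi(\tau)\,d\tau<\infty$.
\end{assumption}

Multiplying $\psi$ by a constant, we assume $\bar\phi\le\psi$. We put $\Psi(u)=\int_u^\infty\psi$, which is integrable.

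\begin{remark}[Examples]
Assumption~\ref{ass:series} holds for the exponential mixtures $\sum_{k\le K}Q_k(a)e^{-\beta k\tau}$ of \cite{BMY}. It holds for finitely many right-continuous kernels bounded by $C(1+\tau)^{-p}$ with $p>2$. It also holds for $\Phi(\tau,a)=ae^{-a\tau}$ on $[\beta_1,\beta_2]\subset(0,\infty)$, by expanding $e^{(\beta_2-a)\tau}$ in a power series.
\end{remark}

Let $N^\pm$ be the processes driven by $\Pi$ with intensities
\begin{equation}\label{eq:extremal}
\lambda^\pm_t=\mu+\alpha\opt_{a\in A}(\phi_a*dN^\pm)_t ,
\end{equation}
where $\opt$ means $\max$ for the sign $+$ and $\min$ for the sign $-$. \emph{In every statement about the sign $-$, we assume that $A_*=A$.}

The linear Hawkes process with kernel $\alpha\bar\phi$ is nonexplosive and has locally bounded mean intensity. All the processes above are constructed by accepting or rejecting its points in chronological order. We shall often use the following comparison. Suppose two systems are driven by $\Pi$, and the first intensity is at most the second whenever the first history is contained in the second. Then this inclusion holds at all times, as one sees by considering the first event that would violate it.

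\begin{lemma}[Extremal controls]\label{lem:extremal}
For every $a\in\mathcal A$ we have $dN^-\le dN^a\le dN^+$, and both bounds are attained. Every increasing functional of the past of $N^\pm$, seen from time $t$, is stochastically nondecreasing in $t$. In particular $\E\lambda_t^\pm\uparrow\Lambda^\pm\in(0,\infty]$, where
\[
\Lambda^+=\max_{a\in\mathcal A}\limsup_{T\to\infty}\frac{\E N^a_T}{T},
\qquad
\Lambda^-=\min_{a\in\mathcal A}\limsup_{T\to\infty}\frac{\E N^a_T}{T}.
\]
\end{lemma}

\begin{proof}
The inequalities follow by comparison. The readout $(\phi_a*dN^\pm)_t$ is predictable, and it is continuous in $a$ for almost every $(t,\omega)$. A measurable selection of an optimizer in \eqref{eq:extremal} is therefore an admissible control producing $N^\pm$. The system restarted at time $u$ with an empty history is contained in $N^\pm$ and is a shifted copy of it in law. This gives the monotonicity in $t$.
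\end{proof}

We drop the superscript $\pm$ when the sign is fixed, and write $M_t=N_t-\int_0^t\lambda_s\,ds$.

\section{Switched Volterra resolvents and stability}\label{sec:resolvent}

For $f\ge0$, define $\cT f=\sup_a\phi_a*f$. This operator is monotone, subadditive and positively homogeneous. For $\alpha\le1$, \eqref{eq:extremal} gives
\begin{equation}\label{eq:basic}
\lambda\le\mu+\xi+\alpha\cT\lambda,\qquad \xi_t:=\sup_a|(\phi_a*dM)_t| .
\end{equation}

\subsection{The stability threshold}

\begin{theorem}[Feedback does not move the threshold]\label{thm:threshold}
Under Assumption~\ref{ass:standing}, $\Lambda^+<\infty$ if and only if $\alpha<1$.
\end{theorem}

\begin{proof}
Taking a fixed $a\in A_*$ in \eqref{eq:extremal} gives $\Lambda^+\ge\mu+\alpha\Lambda^+$, which proves necessity. Let $\alpha<1$.

\paragraph{Step 1: iterates of $\cT$.}
Let $\cT_L$ be the operator associated with the kernels $(\phi_a\wedge L)\one_{[0,L]}$, and set $\eta=\bar\phi-(\bar\phi\wedge L)\one_{[0,L]}$. Choose $L$ with $\alpha(1+\|\eta\|_1)<1$. We have $\cT f\le\cT_Lf+\eta*f$. Since convolution is commutative, we also have $\cT_L(\eta*f)\le\eta*\cT_Lf$. By induction,
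\[
\cT^nf\le\sum_{j=0}^n\binom nj\eta^{*j}*\cT_L^{\,n-j}f .
\]
The truncated kernels have mass at most one, so another induction gives $\cT_L^{\,i}f\le L\one_{[0,iL]}*f$ for $i\ge1$. Hence $\cT^nf\le k_n*f$ for a deterministic $k_n$ with $\|k_n\|_1\le(1+nL^2)(1+\|\eta\|_1)^n$. Iterating \eqref{eq:basic} and taking expectations, we get
\[
\E\lambda_t\le C_0\Big(\mu+\sup_{s\le t}\E\xi_s\Big),\qquad C_0:=1+\sum_{n\ge1}\alpha^n\|k_n\|_1<\infty .
\]

\paragraph{Step 2: the martingale term.}
For each $\tau$, the map $\Phi(\tau,\cdot)$ is uniformly continuous, with modulus at most $\bar\phi(\tau)$. Take a fine finite net of $A$ and truncate the corresponding kernels. By dominated convergence, we obtain finitely many $f_i\in L^1\cap L^\infty$ and a function $\omega\ge0$ with $\|\omega\|_1\le1/(4C_0)$, such that each $a$ satisfies $|\phi_a-f_i|\le\omega$ for some $i$. Then
\[
\xi\le\sum_i|f_i*dM|+\omega*dN+\omega*\lambda .
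\]
Thus $\E\xi_s\le C\sqrt{\E\lambda_t}+\E\lambda_t/(2C_0)$ for $s\le t$. Together with Step 1, this bounds $\E\lambda_t$ uniformly in $t$.
\end{proof}

\subsection{Resolvent and moment bounds}\label{sec:bounds}

From now on Assumption~\ref{ass:series} holds, $\alpha\le1$, and $1/0=\infty$. The constants in this subsection depend only on $\Phi$ and its representation. Let $M$ be a square-integrable martingale with $d\langle M\rangle_s=\ell_s\,ds$, and let $I\subset(0,t)$ be an interval. Summing the series term by term gives
\begin{equation}\label{eq:noise}
\Big\|\sup_a\Big|\int_I\phi_a(t-s)\,dM_s\Big|\,\Big\|_{L^2}\le C\Big(\int_I\psi(t-s)^2\,\E\ell_s\,ds\Big)^{1/2}.
\end{equation}
The series also provides a version of this integral that is continuous in $a$.

\begin{lemma}[Switched resolvent]\label{lem:resolvent}
There is a function $\Gamma_\alpha$ with $0\le\Gamma_\alpha\le C$ and $\int_0^\infty\Gamma_\alpha\le C/\eps$ such that, for locally integrable $d,e\ge0$,
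\[
d\le e+\alpha\cT d\quad\Longrightarrow\quad d\le e+\Gamma_\alpha*e .
\]
\end{lemma}

\begin{proof}
Select a measurable $a(s)$ with $\cT d(s)=(\phi_{a(s)}*d)(s)$. Fix $t$. Let $(s_k)$ be the Markov chain started at $t$ which moves from $s$ to $s-\tau$ with subprobability density $\phi_{a(s)}(\tau)\one_{\{\tau<s\}}$, and is killed otherwise. Terms after killing count as zero. Since $\E d(s_n)\le\psi(0)^nt^{n-1}\|d\|_{L^1(0,t)}/(n-1)!\to0$, iteration gives
\[
d(t)\le e(t)+\int_0^tG(s)e(s)\,ds,\qquad G(s):=\sum_{k\ge0}\alpha^k\,\E[\psi(s_k-s);\,s_k>s].
\]
The probability that $n$ consecutive steps have total length at most one is at most $\psi(0)^n/n!$. From any starting point, the chain therefore visits a given unit interval at most $e^{\psi(0)}$ times on average. Hence $G\le C_1:=e^{\psi(0)}\sum_{j\ge0}\psi(j)$. This settles the case $\alpha=1$.

Let $\alpha<1$, put $u=t-s$, and let $\kappa=\min\{k:t-s_k\ge u/2\}$. The terms of $G(s)$ with $k<\kappa$ contribute at most $\psi(u/2)/\eps$. By the Markov property, the others contribute at most $C_1\E\alpha^\kappa$. The steps of the chain are stochastically dominated by i.i.d.\ variables $\zeta_i$ with $\Prob(\zeta_i>r)=1\wedge\Psi(r)$, which have finite mean. Let $J$ be independent of them, with $\Prob(J\ge k)=\alpha^k$. Then $\E\alpha^\kappa\le\Prob(\zeta_1+\dots+\zeta_J\ge u/2)$. We may thus take
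\[
\Gamma_\alpha(u)=C_1\wedge\Big(\eps^{-1}\psi(u/2)+C_1\Prob(\zeta_1+\dots+\zeta_J\ge u/2)\Big),
\]
whose integral is at most $2\eps^{-1}(\|\psi\|_1+C_1\E\zeta_1)$.
\end{proof}

For a closed set $A'\subset A$ and a \emph{forcing} $f\in L^1_{\rm loc}(\R_+;C(A))$, Picard iteration gives a unique locally integrable solution of
\begin{equation}\label{eq:forced}
y(t)=\opt_{a\in A'}\{\alpha(\phi_a*y)(t)+f(t,a)\},\qquad t>0 .
\end{equation}
If $y'$ is the solution with forcing $f'$ and $e=\sup_a|f-f'|$, Lemma~\ref{lem:resolvent} yields
\begin{equation}\label{eq:stab}
|y(t)-y'(t)|\le e(t)+(\Gamma_\alpha*e)(t)\le e(t)+C\int_0^te(s)\,ds .
\end{equation}
Applied to the positive part of a difference, with $e=0$, the lemma also shows that subsolutions of \eqref{eq:forced} lie below the solution.

\begin{lemma}[Moments]\label{lem:moments}
With $\Theta=\min(1+t,1/\eps)$, we have $\|\lambda^\pm_t\|_{L^2}\le C(\mu\Theta+\Theta^2)$. If $\alpha<1$, then $|\eps\Lambda^\pm-\mu|\le C\sqrt{\Lambda^\pm}$.
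\end{lemma}

\begin{proof}
By \eqref{eq:noise}, $\|\xi_s\|_{L^2}\le C\sqrt{\E\lambda_t}$ for $s\le t$. Then \eqref{eq:basic} and Lemma~\ref{lem:resolvent} give $\|\lambda_t\|_{L^2}\le C\Theta(\mu+\sqrt{\E\lambda_t})<\infty$, and the first claim follows. For the second, $\lambda$ solves \eqref{eq:forced} with forcing $\mu+\alpha\phi_a*dM$. The constant $\mu/\eps$ solves it with forcing $\mu+\alpha(\mu/\eps)\int_t^\infty\phi_a$. Take expectations in the first inequality of \eqref{eq:stab} and let $t\to\infty$.
\end{proof}

\subsection{Slow variation of the intensity}

Let $\phi\le\psi$ be a probability density, with tail $\bar F(u)=\int_u^\infty\phi$, mean $m$, and renewal measure $U=\sum_{k\ge0}\phi^{*k}$. We need a form of Stone's decomposition \cite{Stone}: there is a finite signed measure $\rho$ on $\R_+$, of total mass $1/m$, such that
\begin{equation}\label{eq:stone}
U=\rho+\rho*\mathrm{Leb}_{\R_+}.
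\end{equation}
To see this, recall the Paley--Wiener theorem \cite[Chapter 2, Theorem 4.1]{GLS}: if $k\in L^1(\R_+)$ and its Laplace transform satisfies $1+\hat k\ne0$ on $\{\operatorname{Re}z\ge0\}$, then $1/(1+\hat k)$ is the Laplace transform of a finite measure. For $k=\bar F-\phi$ we have $1+\hat k(z)=(1+z)(1-\hat\phi(z))/z$. This equals $m$ at $z=0$ and has no zero in the half-plane, which gives \eqref{eq:stone}.

We work along sequences $T\to\infty$, with parameters $\alpha=\alpha_T\le1$ and $\mu=\mu_T$ such that
\begin{equation}\label{eq:regime}
T\eps\to\gamma\in[0,\infty),\qquad \mu/T\to\nu\in[0,\infty),\qquad \mu\ge\mu_0>0 .
\end{equation}

\begin{lemma}[Increments]\label{lem:increments}
Assume \eqref{eq:regime}. Let $S>0$ and $t_T\ge0$, and suppose that
\begin{equation}\label{eq:apriori}
\|\lambda_t\|_{L^{3/2}}\le C_*T^2\qquad\text{for }t\le t_T+(S+1)T .
\end{equation}
Let $\rt$ be uniform on $[t_T,t_T+ST]$ and independent of $\Pi$. Then, with $C$ independent of $T$,
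\[
\E|\lambda_{\rt+u}-\lambda_{\rt}|\le C(1+|u|)T,\qquad -\infty<u\le T .
\]
\end{lemma}

\begin{proof}
Take $\phi=\phi_{a_0}$ with $a_0\in A_*$. By \eqref{eq:extremal}, for $t>0$,
\[
h:=\lambda-\phi*\lambda=\mu-\eps\,\phi*dN+\phi*dM\pm g,\qquad\text{where }g\ge0 .
\]
Since $\E\lambda_t$ is nondecreasing, $\E h_t\ge0$. Taking expectations gives $\E g_t\le\E h_t+\mu+\eps\E\lambda_t$. Because $g$ is nonnegative, it follows that
\[
\E|h_t|\le\E h_t+2\mu+2\eps\E\lambda_t+C\sqrt{\E\lambda_t}\le\E h_t+CT
\]
in the time range of \eqref{eq:apriori}. In that range we also have $\int_0^t\E h_s\,ds=(\bar F*\E\lambda)_t\le CT^2$. So the average of $\E|h|$ over any interval of length $ST$ in that range is at most $CT$. Finally $\lambda=U*h$, and by \eqref{eq:stone} the measure $U$ differs from its translate by $|u|$ by at most $C(1+|u|)$ in total variation.
\end{proof}

\section{Gaussian approximation and averaging}\label{sec:averaging}

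\subsection{The Gaussian equation and the constant $w$}

Let $W$ be a Brownian motion. For $\sigma\ge0$ and $c\in\R$, let $Y=Y^{\sigma,c}$ solve
\begin{equation}\label{eq:cell}
Y_t=c+\max_{a\in A_*}\int_0^t\phi_a(t-s)\,(Y_s\,ds+\sigma\,dW_s),\qquad t>0 .
\end{equation}

\begin{proposition}\label{prop:cell}
As $t\to\infty$, $Y_t/t$ converges in $L^2$ to a constant $H(\sigma,c)$. The function $H$ is Lipschitz and positively homogeneous of degree one, and
\begin{equation}\label{eq:slope}
H(\sigma,c')-H(\sigma,c)\ge(c'-c)/\bar m,\qquad c'\ge c .
\end{equation}
There is a unique $w\ge0$ with $H(1,-w)=0$, and $H(\sigma,c)$ has the sign of $c+w\sigma$. If there is no tie, then $w=0$.
\end{proposition}

\begin{proof}
In Steps 1 and 2, constants may depend on $(\sigma,c)$. Put $y(t)=\E Y_t$.

\paragraph{Step 1: concentration.}
Resample the increments of $W$ on $[j,j+1]$. By \eqref{eq:noise}, the forcing at time $s$ changes, uniformly in $a$, by a variable of $L^2$ norm at most $C\psi((s-j-1)_+)\one_{\{s>j\}}$. By \eqref{eq:stab}, $Y_t$ changes by at most $C$ in $L^2$. The Efron--Stein inequality gives $\operatorname{Var}Y_t\le C(1+t)$.

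Let $Y^{[u]}$ be the solution started at time $u$, extended by zero before $u$. Then $Y^{[u]}_{u+s}$ has the law of $Y_s$. For $u\le1$, the forcings of $Y$ and $Y^{[u]}$ at time $s$ differ in mean by at most $C\psi((s-1)_+)$. So \eqref{eq:stab} gives $|y(t)-y(t-u)|\le C$. Combining the two estimates,
\begin{equation}\label{eq:flat}
\E|Y_{t-r}-y(t)|\le C(\sqrt t+r\wedge t),\qquad t\ge1,\ r\ge0 .
\end{equation}

\paragraph{Step 2: approximate additivity.}
Fix $t\ge1$. Since $r_a=1$ on $A_*$, the process $s\mapsto Y_{t+s}-y(t)$ solves the equation of $s\mapsto Y^{[t]}_{t+s}$ with the additional forcing
\[
f(s,a)=\int_0^\infty\phi_a(s+r)\,(Y_{t-r}-y(t))\,dr+\sigma\int_0^t\phi_a(t+s-r)\,dW_r .
\]
By \eqref{eq:flat} and \eqref{eq:noise},
\[
\E\sup_a|f(s,a)|\le C\int_0^\infty\psi(s+r)(\sqrt t+r\wedge t)\,dr+C\sqrt t\,\psi(s).
\]
Hence \eqref{eq:stab} gives
\[
\sup_{s>0}|y(t+s)-y(t)-y(s)|\le\Delta(t):=C\sqrt t+C\int_0^\infty\Psi(r)(r\wedge t)\,dr .
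\]
By iteration, every limit point of $y(s)/s$ as $s\to\infty$ lies within $\Delta(t)/t$ of $y(t)/t$. Dominated convergence shows that $\Delta(t)/t\to0$. So $y(s)/s$ converges, and Step 1 gives the convergence in $L^2$.

\paragraph{Step 3: properties of $H$.}
Homogeneity is clear, and the Lipschitz property follows from \eqref{eq:noise} and \eqref{eq:stab}. For $a\in A_*$ we have $\int_0^t\phi_a(u)(t-u)\,du\ge t-\bar m$. Hence $Y^{\sigma,c}_t+(c'-c)t/\bar m$ is a subsolution of the equation for $Y^{\sigma,c'}$, which proves \eqref{eq:slope}. For $c=0$, the solution of the linear equation with one fixed $a\in A_*$ is a centered subsolution of \eqref{eq:cell}. Thus $H(1,0)\ge0$, with equality if there is no tie. The remaining claims follow from \eqref{eq:slope} and homogeneity.
\end{proof}

Replacing $W$ by $-W$ shows that \eqref{eq:cell} with a minimum has growth rate $-H(\sigma,-c)$. Under \eqref{eq:regime}, we therefore define the effective drift
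\begin{equation}\label{eq:drift}
B^\pm(x)=\pm H\big(\sqrt x,\pm(\nu-\gamma x)\big),\qquad x\ge0 .
\end{equation}
It has the sign of $\nu-\gamma x\pm w\sqrt x$.

\subsection{The averaging principle}

\begin{proposition}[Averaging]\label{prop:averaging}
Assume \eqref{eq:regime} and \eqref{eq:apriori}. Along a subsequence, there are continuous processes $X^T\ge0$ on $[0,S]$ with $\|X^T(s)\|_{L^{3/2}}\le C_*$ and
\begin{equation}\label{eq:close}
\E\int_0^S\big|X^T(s)-T^{-2}\lambda_{t_T+Ts}\big|\,ds\to0,
\end{equation}
which converge in law in $C[0,S]$ to a process $\tilde X$ whose paths solve $\dot x=B^\pm(x)$. They are of the form
\begin{equation}\label{eq:XT}
X^T(s)=\frac1{n_TT^2}\int_0^{n_T}\lambda_{t_T+Ts+u}\,du,\qquad n_T=o(T).
\end{equation}
\end{proposition}

\begin{proof}
Let $\rt$ be as in Lemma~\ref{lem:increments} and set $x_T=\lambda_{\rt}/T^2$. Pass to a subsequence along which $x_T$ converges in law to some $x$. Fix $n\ge1$, and let $T\ge n$.

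\paragraph{Step 1: removal of the history.}
Put $\hat M_u=(M_{\rt+u}-M_{\rt})/T$ and $\zeta_T(u,a)=(\phi_a*d\hat M)_u$. The process $y(u)=(\lambda_{\rt+u}-\lambda_{\rt})/T$ solves \eqref{eq:forced} with $A'=A$ and forcing $F_T+f$, where
\begin{align*}
F_T(u,a)&=\mu/T-T\eps x_T-\alpha(1-r_a)Tx_T+\alpha\zeta_T(u,a),\\
f(u,a)&=\frac\alpha T\int_0^\infty\phi_a(u+r)(\lambda_{\rt-r}-\lambda_{\rt})\,dr+\frac\alpha T\int_{(0,\rt]}\phi_a(\rt+u-s)\,dM_s .
\end{align*}
By Lemma~\ref{lem:increments} and \eqref{eq:noise},
\[
\E\sup_a|f(u,a)|\le\omega(u):=C\int_u^\infty(1+r)\psi(r)\,dr+C\Big(\int_u^\infty\psi^2\Big)^{1/2}.
\]
The function $\omega$ is bounded and tends to zero. Let $z_T$ be the solution with forcing $F_T$. By \eqref{eq:stab},
\begin{equation}\label{eq:history}
\E|y(n)-z_T(n)|\le\omega(n)+C\int_0^n\omega=o(n),\qquad\text{uniformly in }T .
\end{equation}
The penalty $\alpha(1-r_a)Tx_T$ is nonnegative and vanishes on $A_*$. Consequently
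\[
|z_T|\le\mu/T+T\eps x_T+\sup_a|\zeta_T|+\alpha\cT|z_T| .
\]
By Lemma~\ref{lem:resolvent}, $z_T(n)$ is bounded in $L^{3/2}$ as $T\to\infty$.

\paragraph{Step 2: convergence of the forcing.}
The martingale $\hat M$ has jumps of size $1/T$, and $x_T$ is known at its initial time. Lemma~\ref{lem:increments} gives $\E\sup_{u\le n}|\langle\hat M\rangle_u-ux_T|\to0$. Under these conditions, the martingale limit theorem \cite[Chapter 7, Theorem 4.1]{EK}, applied to the pair $(x_T,\hat M)$, gives $(x_T,\hat M)\Rightarrow(x,\sqrt x\,W)$ with $W$ independent of $x$. Set $\zeta(u,a)=\sqrt x\,(\phi_a*dW)_u$. Then
\begin{equation}\label{eq:joint}
\big(x_T,\zeta_T,\zeta_T(n,\cdot)\big)\Rightarrow\big(x,\zeta,\zeta(n,\cdot)\big)\quad\text{in }\R_+\times L^1([0,n];C(A))\times C(A).
\end{equation}
For a finite series with smooth $\varphi_k$, this follows by integration by parts. In general, truncate the series and approximate each $\varphi_k$ in $L^2(0,n)$. The martingale isometry bounds the errors uniformly in $T$.

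If $\nu>0$, we claim that $Tx_T\to\infty$ in probability. Take $\phi=\phi_{a_0}$ with $a_0\in A_*$ and iterate $\lambda\ge\mu+\alpha\phi*\lambda+\alpha\phi*dM$ to get
\[
\lambda_t\ge\mu\sum_{i=0}^{j-1}\alpha^i\phi^{*i}([0,t))+(k_j*dM)_t,\qquad k_j:=\sum_{i=1}^j\alpha^i\phi^{*i}.
\]
By \eqref{eq:stone}, $k_j\le\phi*U\le C$, so $\int k_j^2\le Cj$. Since $\rt\to\infty$ in probability, Chebyshev's inequality gives $\limsup_T\Prob(Tx_T\le\nu j/2)\le C/(\nu^2j)$. This proves the claim.

\paragraph{Step 3: convergence of the solution.}
By Skorokhod's representation, we may assume that \eqref{eq:joint} holds almost surely, and that $Tx_T\to\infty$ almost surely if $\nu>0$. Let $z$ solve
\[
z(u)=\nu-\gamma x+\opt_{a\in A_*}G_u(a),\qquad G_u(a):=(\phi_a*z)(u)+\zeta(u,a).
\]
Insert $z$ into the equation for $z_T$. Up to terms that tend to zero in $L^1(0,n)$ and at $u=n$, the residual is
\[
\opt_{a\in A}\{G_u(a)-\alpha(1-r_a)Tx_T\}-\opt_{a\in A_*}G_u(a).
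\]
It vanishes if $A_*=A$. Otherwise $\opt=\max$, and the residual lies between $0$ and $2\|G_u\|_\infty$. If $x>0$ or $\nu>0$, then $Tx_T\to\infty$, and the residual tends to zero by compactness of $A$. If $x=\nu=0$, then $z$ and $G$ vanish, and so does the residual. Dominated convergence and \eqref{eq:stab} now give $z_T(n)\to z(n)$.

Given $x$, the process $z$ has the law of $\pm Y^{\sqrt x,\pm(\nu-\gamma x)}$, and $\E[|z(n)|\mid x]\le Cn(1+x)$. By Proposition~\ref{prop:cell}, $\E|z(n)/n-B^\pm(x)|\to0$ as $n\to\infty$. Using \eqref{eq:history} and the $L^{3/2}$ bounds, we obtain
\begin{equation}\label{eq:block}
\lim_{n\to\infty}\limsup_{T\to\infty}\E\Big|\frac{\lambda_{\rt+n}-\lambda_{\rt}}{nT}-B^\pm(x_T)\Big|=0 .
\end{equation}

\paragraph{Step 4: the limiting equation.}
Choose $n_T\to\infty$ so slowly that $n_T=o(T)$ and the expectation in \eqref{eq:block} tends to zero for $n=n_T$. Define $X^T$ by \eqref{eq:XT}. Lemma~\ref{lem:increments} gives \eqref{eq:close}. The derivative of $X^T$ is the difference quotient in \eqref{eq:block}, and $|B^\pm(x)-B^\pm(x')|\le C(|x-x'|+|x-x'|^{1/2})$. Therefore
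\[
\E\int_0^S|\dot X^T(s)-B^\pm(X^T(s))|\,ds\to0 .
\]
The variables $X^T(0)$ and $B^\pm(X^T(s))$ are bounded in $L^{3/2}$. By H\"older's inequality, $(X^T)$ is tight in $C[0,S]$, and every limit solves the equation.
\end{proof}

\section{Switching between two tied kernels}\label{sec:tie}

Throughout this section there is a tie and $\alpha\in[1/2,1]$. Let $\phi_1\ne\phi_2$ be kernels of actions in $A_*$. Set $\phi=(\phi_1+\phi_2)/2$ and $D=(\phi_1-\phi_2)/4$, so that $|D|\le\phi/2$. Here $N$ denotes the auxiliary process with intensity
\begin{equation}\label{eq:aux}
\lambda=\mu+\alpha\big(\phi*dN\pm|D*dN|\big).
\end{equation}
This is the extremal process for the two kernels $\phi+D$ and $\phi-D$, which are convex combinations of $\phi_1$ and $\phi_2$. By comparison, $\lambda\le\lambda^+$ for the sign $+$, and $\lambda\ge\lambda^-$ for the sign $-$. In both cases $\lambda\ge\frac14\phi*dN$.

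Let $\bar F$ and $m$ be the tail and the mean of $\phi$. The process $V_t=\int_{(0,t]}\bar F(t-s)\,dN_s$ has unit jumps and satisfies
\begin{equation}\label{eq:V}
dV_t=dM_t+\big(\mu-\eps(\phi*dN)_t\pm\alpha|D*dN|_t\big)\,dt .
\end{equation}
By right-continuity, there are $b,\delta,c_0>0$ with $\phi\ge4c_0$ on $[b,b+2\delta]$. Let $Z_t=N_t-N_{t-\delta}$. Then
\begin{equation}\label{eq:windows}
(\psi*dN)_t+V_t\le\sum_{j\ge0}\big(\psi(j\delta)+\bar F(j\delta)\big)Z_{t-j\delta},
\end{equation}
and the weights on the right are summable.

\subsection{Anticoncentration of the readout}

\begin{lemma}\label{lem:anti}
There are $c,u_1,L_0>0$, independent of $t$, $\mu$ and $\alpha$, such that on $\{Z_t\ge L_0\}$,
\[
\Prob\Big(|D*dN|_{t+u_1}\ge c\sqrt{Z_t},\ \ V_{t+u_1}\ge cZ_t\ \Big|\ \mathcal F_t\Big)\ge\frac18 .
\]
\end{lemma}

\begin{proof}
Let $b_0=\inf\{u:D(u)\ne0\}$. Exchanging $\phi_1$ and $\phi_2$ if necessary, right-continuity provides a nondegenerate interval $J\subset(b_0,b_0+\delta)$ on which $D\ge c_1$ and $\bar F\ge c_1$, for some $c_1>0$. Put
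\[
u_1=b+\delta+b_0,\qquad I=(t+b,t+b+\delta],\qquad I'=t+u_1-J\subset I .
\]
Condition on $\mathcal F_{t+b}$. Then $(D*dN)_{t+u_1}$ is a function $\mathcal D(N)$ of the points in $I$ alone. On $I$, the intensity is a functional $\lambda_s[N]$ of these points. For all configurations $N,P$ on $I$, it satisfies
\[
\lambda_s[N]\ge\ell:=c_0Z_t,\qquad 0\le\lambda_s[N+P]-\lambda_s[N]\le\psi(0)P(I).
\]

Let $P$ be an independent Poisson process with intensity $p=\vartheta\sqrt\ell\,\one_{I'}$, where $\vartheta\in(0,1)$ and $\ell\ge4$. Under the conditional law $\mathbf P$, the pair $(N,P)$ has intensities $(\lambda[N],p)$. Let $\mathbf Q$ be the law under which it has intensities $(\lambda',p)$, where $\lambda'=\lambda[N+P]-p\ge\ell/2$. Under $\mathbf Q$, the sum $N+P$ has intensity $\lambda[N+P]$, so it has the $\mathbf P$-law of $N$. The likelihood formula for point processes \cite[Chapter VI]{Bremaud} gives
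\[
\mathrm{KL}(\mathbf P\|\mathbf Q)=\E_{\mathbf P}\int_I\Big(\lambda\log\frac\lambda{\lambda'}-\lambda+\lambda'\Big)ds\le\E_{\mathbf P}\int_I\frac{(\lambda-\lambda')^2}{\lambda'}\,ds\le\frac C\ell\big(\vartheta^2\ell+\vartheta\sqrt\ell\big)\le C\vartheta .
\]
By Pinsker's inequality, we can fix $\vartheta$ so that the $\mathbf P$-laws of $N+P$ and $N$ are within $1/4$ in total variation.

For a small $c'>0$ and all large $\ell$, we have $\mathcal D(N+P)-\mathcal D(N)\ge c_1P(I')\ge2c'\sqrt\ell$ with probability at least $3/4$. Writing $q=\mathbf P(|\mathcal D(N)|\ge c'\sqrt\ell)$, we get
\[
1-q-\tfrac14\le\mathbf P\big(|\mathcal D(N+P)|\ge c'\sqrt\ell\big)\le q+\tfrac14 .
\]
Hence $q\ge1/4$. Finally, $V_{t+u_1}\ge c_1\Pi(I'\times[0,\ell])$, which exceeds $c_1\ell|J|/2$ with probability at least $7/8$ for large $\ell$.
\end{proof}

\subsection{Stabilization at criticality}

The next proof combines monotonicity in time with a balance identity, in the spirit of \cite[Chapter 5]{Zhu}.

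\begin{proposition}\label{prop:defender}
If there is a tie, then $\sup_t\|\lambda^-_t\|_{L^{3/2}}\le C(1+\mu)^2$ for all $\mu>0$ and all $0<\alpha\le1$.
\end{proposition}

\begin{proof}
By comparison, it suffices to treat \eqref{eq:aux} with the sign $-$ and $\alpha=1$. All moments are finite at finite times, since $\lambda_t\le\mu+\psi(0)N_{t-}$. By Lemma~\ref{lem:extremal}, both $\E V_t^2$ and $z(t):=\|Z_t\|_{L^{3/2}}$ are nondecreasing. It\^o's formula and \eqref{eq:V} give, for almost every $t$,
\[
0\le\frac d{dt}\E V_t^2=2\mu\E V_t-2\E\big[V_t|D*dN|_t\big]+\E\lambda_t .
\]
Since $\E V_t\le m\E\lambda_t$, Lemma~\ref{lem:anti} yields $z(t)^{3/2}\le C+C(1+\mu)\E\lambda_{t+u_1}$. Gronwall's inequality gives $\E\lambda_{t+u_1}\le C(\mu+\E\lambda_t)$, and \eqref{eq:windows} gives $\|\lambda_t\|_{L^{3/2}}\le\mu+Cz(t)$. Hence
\[
z(t)^{3/2}\le C+C(1+\mu)(\mu+z(t)).
\]
So $z(t)\le C(1+\mu)^2$ for almost every $t$, and for every $t$ by monotonicity.
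\end{proof}

\subsection{Escape from zero}

\begin{proposition}\label{prop:escape}
If there is a tie and \eqref{eq:regime} holds, then for every $s>0$,
\[
\lim_{\eta\downarrow0}\limsup_{T\to\infty}\Prob\big(N^+_{sT}\le\eta T^3\big)=0 .
\]
\end{proposition}

\begin{proof}
It suffices to treat \eqref{eq:aux} with the sign $+$ and $\mu=\mu_0$, and to assume $s\gamma<1$. For an integer $L\ge1$, let $\tau_L=\inf\{t:Z_t\ge L\}$. This time is at most the corresponding finite time for the Poisson process of rate $\mu_0$ contained in $N$.

\paragraph{Step 1: persistence of a high level.}
We show that there are $c_2,u_2>0$ such that
\begin{equation}\label{eq:persist}
\Prob(Z_{\tau_L+u}<c_2L)\le Cu/L,\qquad u_2\le u\le1/\eps .
\end{equation}
Condition on $\mathcal F_{\tau_L}$, and let $e_1,\dots,e_L\in[0,\delta)$ be the ages of the last $L$ events. After $\tau_L$, the process $N$ contains a linear Hawkes process $N'$ with kernel $\alpha\phi$ and baseline $f(u)=\alpha\sum_i\phi(u+e_i)$. We have $f\le L\psi$, and $f\ge2c_0L$ on $[b,b+\delta]$. Let $M'$ be the martingale of $N'$, and set $U_\alpha=\sum_{j\ge0}\alpha^j\phi^{*j}$ and $k(r)=U_\alpha((r-\delta,r])$. Solving the linear equation gives
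\[
N'_u-N'_{u-\delta}=\int_{(0,u]}k(u-r)\,\big(f(r)\,dr+dM'_r\big).
\]
By \eqref{eq:stone}, $k\le C$, and the mean intensity $U_\alpha*f$ is at most $CL$. So this count has variance at most $CLu$. Moreover,
\[
k(r)\ge\alpha^{2r/m}\Big(U((r-\delta,r])-\sum_{j>2r/m}\phi^{*j}([0,jm/2])\Big).
\]
As $r\to\infty$, the first term in parentheses tends to $\delta/m$ by \eqref{eq:stone}, and the sum tends to zero by Chernoff's bound. Also $\alpha^r\ge1/4$ for $r\le1/\eps$. So the count has mean at least $2c_2L$ for $u_2\le u\le1/\eps$, with suitable $c_2,u_2$. Chebyshev's inequality proves \eqref{eq:persist}.

\paragraph{Step 2: doubling the level.}
Let $L\ge L_0/c_2$ and $2u_2\le n\le1/\eps$, and set $\varsigma=\tau_{2L}\wedge(\tau_L+n)$. On $[0,\varsigma]$ we have $Z\le2L$, hence $\psi*dN+V\le CL$ by \eqref{eq:windows}. The events up to time $\varsigma$ contribute at most $CL$ to the intensity at later times as well. So Gronwall's inequality gives $\E(N_{\varsigma+u_1}-N_\varsigma)\le CL$. Consequently
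\[
\E V_{\varsigma+u_1}+\eps\,\E\int_{\tau_L}^{\varsigma+u_1}(\phi*dN)_t\,dt\le CL .
\]
Optional stopping in \eqref{eq:V} now yields $\E\int_{\tau_L}^{\varsigma+u_1}|D*dN|_t\,dt\le CL$. Since $\{\tau_L\le t<\varsigma\}\in\mathcal F_t$, Lemma~\ref{lem:anti} implies
\[
\E\int_{\tau_L}^{\varsigma}\sqrt{Z_t}\,\one_{\{Z_t\ge L_0\}}\,dt\le CL .
\]
By \eqref{eq:persist}, the left side is at least $\sqrt{c_2L}\,(n-u_2)\big(\Prob(\tau_{2L}-\tau_L>n)-Cn/L\big)$. Therefore
\begin{equation}\label{eq:double}
\Prob(\tau_{2L}-\tau_L>n)\le C\Big(\frac{\sqrt L}n+\frac nL\Big).
\end{equation}

\paragraph{Step 3: summation over levels.}
Let $\kappa\in(0,1)$, and define $J$ by $2^J\le\kappa T^2<2^{J+1}$. For a large fixed $j_0$ and $j_0\le j<J$, put
\[
n_j=2^{j/2}\min\big(2^{j/4},\ \kappa^{-1/4}2^{(J-j)/4}\big).
\]
For small $\kappa$ and large $T$, we have $\sum_jn_j\le C\kappa^{1/4}T\le sT/3\le1/\eps$. Summing \eqref{eq:double} with $L=2^j$ and $n=n_j$ gives
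\[
\Prob(\tau_{2^J}>sT/2)\le\Prob(\tau_{2^{j_0}}>sT/6)+C\big(2^{-j_0/4}+\kappa^{1/4}\big).
\]
Letting $T\to\infty$ and then $j_0\to\infty$, we get $\limsup_T\Prob(\tau_{2^J}>sT/2)\le C\kappa^{1/4}$. By \eqref{eq:persist}, the expected proportion of $u\in[u_2,sT/2]$ for which $Z_{\tau_{2^J}+u}<c_22^J$ tends to zero. Since $\int_0^tZ_r\,dr\le\delta N_t$, it follows that
\[
\limsup_{T\to\infty}\Prob\Big(N_{sT}<\frac{c_2\kappa s}{8\delta}\,T^3\Big)\le C\kappa^{1/4}.
\]
Let $\kappa\downarrow0$.
\end{proof}

\section{Scaling limit and long-run rates}\label{sec:main}

\subsection{Deterministic scaling limit}

Under \eqref{eq:regime}, set
\[
x_*=\sup\{x>0:\nu-\gamma x\pm w\sqrt x>0\}\in[0,\infty],\qquad\sup\emptyset:=0 .
\]
If $x_*=0$, let $X\equiv0$. Otherwise $B^\pm>0$ on $(0,x_*)$, and we define $X$ by
\[
\int_0^{X(s)}\frac{dx}{B^\pm(x)}=s .
\]
The integral converges at zero by \eqref{eq:slope}. It diverges at $x_*$, because $B^\pm$ is locally Lipschitz on $(0,\infty)$ and grows at most linearly. Thus $X$ is the largest solution of $\dot x=B^\pm(x)$ with $x(0)=0$, and $X(s)\uparrow x_*$ as $s\to\infty$.

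\begin{theorem}[Scaling limit]\label{thm:scaling}
Suppose Assumptions~\ref{ass:standing} and~\ref{ass:series} hold, with $A_*=A$ for the sign $-$.
\begin{itemize}
\item[(i)] The constants $w$ and $v:=H(1,0)$ are positive if there is a tie, and zero otherwise.
\item[(ii)] Under \eqref{eq:regime}, for every $S>0$,
\[
\E\int_0^S\Big|\frac{\lambda^\pm_{Ts}}{T^2}-X(s)\Big|\,ds+\E\sup_{s\le S}\Big|\frac{N^\pm_{Ts}}{T^3}-\int_0^sX(r)\,dr\Big|\longrightarrow0 .
\]
\item[(iii)] For $\alpha=1$ and every $\mu>0$, $N^+_T/T^3\to v^2/12$ in $L^1$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:moments}, \eqref{eq:apriori} holds with $t_T=0$, and the processes \eqref{eq:XT} satisfy $\E X^T(0)\to0$. So every limit $\tilde X$ in Proposition~\ref{prop:averaging} is a nonnegative solution started at zero. Doob's inequality gives $\E\sup_{t\le ST}M_t^2\le CT^3$. Hence $T^{-3}N_{Ts}\Rightarrow\int_0^s\tilde X$ along the same subsequence. If the sign is $+$ and there is a tie, Proposition~\ref{prop:escape} then shows that
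\begin{equation}\label{eq:nodelay}
\int_0^s\tilde X(r)\,dr>0\quad\text{for all }s\in(0,S],\text{ almost surely}.
\end{equation}

(i) Suppose there is a tie, and take the sign $+$ with $\alpha=1$ and $\mu$ fixed. If $w=0$, then $B^+\equiv0$ and $\tilde X\equiv0$, contradicting \eqref{eq:nodelay}. The rest follows from Proposition~\ref{prop:cell}.

(ii) If $x_*=0$, then $B^\pm\le0$ and $\tilde X\equiv0$. If $x_*>0$, every nonnegative solution started at zero has the form $X((s-s_0)_+)$ with $s_0\in[0,\infty]$. When $\nu>0$ we have $B^\pm(0)>0$, which forces $s_0=0$. When $\nu=0$, the condition $x_*>0$ implies that the sign is $+$ and that there is a tie, so \eqref{eq:nodelay} forces $s_0=0$. In all cases $\tilde X=X$. Every subsequence thus has a further subsequence along which $X^T\to X$ in probability. The $L^{3/2}$ bound, \eqref{eq:close} and the estimate on $M$ give the claim.

(iii) Here $\nu=\gamma=0$, so $B^+(x)=v\sqrt x$ and $X(s)=v^2s^2/4$.
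\end{proof}

\subsection{The square-root law}

\begin{theorem}[Long-run rates]\label{thm:law}
Suppose Assumptions~\ref{ass:standing} and~\ref{ass:series} hold, with $A_*=A$ for the sign $-$.
\begin{itemize}
\item[(i)] For every $\mu>0$, $(1-\alpha)^2\Lambda^+\to w^2$ as $\alpha\uparrow1$.
\item[(ii)] For $\alpha=1$ and any $\mu>0$, $\Lambda^-$ is finite if and only if there is a tie. In that case $\Lambda^-\sim\mu^2/w^2$ as $\mu\to\infty$.
\item[(iii)] More generally, suppose there is a tie. Let $\alpha<1$ for the sign $+$ and $\alpha\le1$ for the sign $-$, and let $\bar\Lambda^\pm$ be the positive root of
\[
(1-\alpha)\bar\Lambda=\mu\pm w\sqrt{\bar\Lambda}.
\]
Then $\Lambda^\pm/\bar\Lambda^\pm\to1$ along every sequence of parameters for which $\bar\Lambda^\pm\to\infty$ and $\mu$ is bounded away from zero.
\end{itemize}
\end{theorem}

\begin{proof}
We begin with a general claim. Assume \eqref{eq:regime}, that $\sup_t\|\lambda_t\|_{L^{3/2}}\le C_*T^2$, that $x_*<\infty$, and that $B^\pm<0$ on $(x_*,\infty)$. Then
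\begin{equation}\label{eq:claim}
\Lambda^\pm/T^2\to x_* .
\end{equation}

\paragraph{Step 1: proof of the claim.}
Pass to a subsequence along which $\Lambda^\pm/T^2\to l$. Since $\E\lambda_t\le\Lambda^\pm$, Theorem~\ref{thm:scaling} gives $l\ge S^{-1}\int_0^SX$ for all $S$. Hence $l\ge x_*$.

For the converse, let $\eta>0$ and $R>x_*+\eta$, and set $S=R/\min_{[x_*+\eta,R]}|B^\pm|$. Choose $t_T$ with $\E\lambda_{t_T}\ge\Lambda^\pm-1$, and apply Proposition~\ref{prop:averaging}. By \eqref{eq:XT} and uniform integrability, the limit satisfies $\E\tilde X(S)=l$ and $\|\tilde X(0)\|_{L^{3/2}}\le C_*$. Solutions decrease while they are above $x_*$. Thus $\tilde X(S)\le x_*+\eta$ if $\tilde X(0)\le R$, and $\tilde X(S)\le\tilde X(0)$ otherwise. It follows that
\[
l\le x_*+\eta+C_*^{3/2}R^{-1/2}.
\]
Letting $R\to\infty$ and $\eta\downarrow0$ proves \eqref{eq:claim}.

\paragraph{Step 2: proof of (i).}
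Take $T=1/\eps$, so that $\gamma=1$, $\nu=0$ and $x_*=w^2$. Lemma~\ref{lem:moments} gives the moment bound, and \eqref{eq:claim} applies.

\paragraph{Step 3: proof of (iii).}
Take $T=\sqrt{\bar\Lambda^\pm}$, so that $T\eps=\mu/T\pm w$. Along a subsequence, $\mu/T\to\nu\in[0,\infty]$.

If $\nu<\infty$, then \eqref{eq:regime} holds with $\gamma=\nu\pm w$. The function $\nu-\gamma x\pm w\sqrt x$ is positive on $(0,1)$ and negative on $(1,\infty)$, so $x_*=1$. For the sign $+$, we have $\gamma\ge w>0$, and the moment bound follows from Lemma~\ref{lem:moments}. For the sign $-$, it follows from Proposition~\ref{prop:defender}. Again \eqref{eq:claim} applies.

If $\nu=\infty$, then $T\eps\to\infty$ and $\mu/(\eps T^2)\to1$. Lemma~\ref{lem:moments} gives
\[
\Big|\frac{\Lambda^\pm}{T^2}-\frac\mu{\eps T^2}\Big|\le\frac C{T\eps}\sqrt{\frac{\Lambda^\pm}{T^2}},
\]
so $\Lambda^\pm/T^2\to1$ in this case too.

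\paragraph{Step 4: proof of (ii).}
Without a tie, $N^-$ is a critical linear Hawkes process and $\Lambda^-=\infty$. With a tie, finiteness follows from Proposition~\ref{prop:defender}, and the asymptotic formula is (iii) with $\alpha=1$.
\end{proof}

\begin{remark}[State-dependent baselines and approximate ties]
The limits in Theorem~\ref{thm:scaling}(iii) and Theorem~\ref{thm:law}(i) do not involve $\mu$. By comparison, they also give the asymptotic optimal values when the baseline depends on a controlled jump-diffusion and stays between two positive constants, as the clipped baselines of \cite{BMY} do. Comparison also covers approximate ties. If two available kernels dominate $r\phi_1$ and $r\phi_2$, for fixed probability densities $\phi_1\ne\phi_2$ satisfying Assumption~\ref{ass:series}, then $\Lambda^+\ge(w^2-o(1))(1-\alpha r)^{-2}$ as $\alpha r\uparrow1$. Here $w$ is the constant of the pair $\{\phi_1,\phi_2\}$.
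\end{remark}

\begin{remark}[Scope]
Without a tie, Theorem~\ref{thm:law} gives only $\Lambda^+=o((1-\alpha)^{-2})$, and we do not determine the exact order. We also do not treat several event types, or the critical behavior of kernels with infinite first moment.
\end{remark}

\section{Illustration: two exponential kernels}\label{sec:example}

\begin{proposition}
Let $A=\{1,2\}$ and $\phi_i(\tau)=\beta_ie^{-\beta_i\tau}$, with $0<\beta_1<\beta_2$. Let $\pi_c$ be the probability law on $\R$ with density proportional to $\exp(2cz-\beta_1z_+^2-\beta_2z_-^2)$, where $z_\pm=\max(\pm z,0)$. Then
\[
H(1,c)=\beta_1\beta_2\int_\R z\,\pi_c(dz).
\]
In particular, $w$ is the unique number for which $\pi_{-w}$ is centered, and
\[
v=\sqrt{\frac{\beta_1\beta_2}\pi}\,\big(\sqrt{\beta_2}-\sqrt{\beta_1}\big).
\]
\end{proposition}

\begin{proof}
Let $R^i_t$ be the integral in \eqref{eq:cell} for $a=i$ and $\sigma=1$. Then $Y=c+\max(R^1,R^2)$ and $dR^i=\beta_i((Y-R^i)\,dt+dW)$. The process $G=(R^2-R^1)/(\beta_2-\beta_1)$ solves
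\[
dG=(c-\beta_1G_++\beta_2G_-)\,dt+dW .
\]
It is an ergodic diffusion with invariant law $\pi_c$. The differences $Y_t-R^i_t$ are therefore tight, so $R^i_t/t\to H(1,c)$ in probability. Divide the identity
\[
\frac{R^1_t}{\beta_1}-\frac{R^2_t}{\beta_2}=(\beta_2-\beta_1)\int_0^tG_s\,ds
\]
by $t$ and let $t\to\infty$ to obtain the formula for $H$. Finally, $\pi_0$ has mean $(\beta_1^{-1/2}-\beta_2^{-1/2})/\sqrt\pi$.
\end{proof}

Take $\beta_1=\beta$ and $\beta_2=2\beta$, the first two decay rates in the filter bank of \cite{BMY}. The envelope has mass $5/4$, so \eqref{eq:envelope} covers only $\alpha<4/5$, whereas every control has a finite long-run rate for all $\alpha<1$. At $\alpha=1$, either constant action produces a count of order $T^2$. Selecting the smaller of the two readouts reduces the expected count to order $T$. Selecting the larger one gives, for every baseline $\mu>0$,
\[
\frac{N^+_T}{T^3}\longrightarrow\frac{(3-2\sqrt2)\,\beta^3}{6\pi}\qquad\text{in }L^1 .
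\]

\end{document}
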